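\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\set}{\mathcal}

\begin{document}

\title{A Short Proof of the Sason--Verd\'{u} Reverse Pinsker Inequality
for Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For probability measures $P$ and $Q$ on a finite alphabet, with $Q$ strictly
positive, Sason and Verd\'{u} bounded the relative entropy in terms of the
total variation distance, the smallest mass of $Q$ and the smallest
likelihood ratio. Their inequality, including its negative correction term,
is proved here from an elementary integral and a two-sided estimate of one
finite sum. Neither Jensen's inequality, nor its refinement, nor Pinsker's
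inequality is invoked. The proof also yields a tighter intermediate bound
and the conditions for equality.
\end{abstract}

\section{Introduction}
Let $P$ and $Q$ be probability measures on a finite set $\set{A}$, with $Q$
strictly positive. Their relative entropy and total variation distance are
\begin{align}
D(P\|Q) &= \sum_{a \in \set{A}} P(a) \log \frac{P(a)}{Q(a)}, \\
|P-Q| &= \sum_{a \in \set{A}} |P(a)-Q(a)|,
\end{align}
where $0 \log 0 = 0$ and the logarithm has any base larger than~1. Pinsker's
inequality bounds the former from below:
\begin{align} \label{eq: Pinsker}
D(P\|Q) \geq \tfrac12 \, |P-Q|^2 \log e.
\end{align}

An upper bound requires further information about the pair $(P,Q)$, such as
\begin{align} \label{eq: parameters}
Q_{\min} \triangleq \min_{a \in \set{A}} Q(a), \qquad
\beta_2 \triangleq \min_{a \in \set{A}} \frac{P(a)}{Q(a)} \in [0,1].
\end{align}
Csisz\'{a}r and Talata \cite[p.~1012]{CT} obtained the upper bound
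$|P-Q|^2 \log e / Q_{\min}$. Sason and Verd\'{u} \cite[Theorem~1]{SV15}
(see also \cite[Theorem~28]{SV16}) sharpened it to
\begin{align} \label{eq: SV}
D(P\|Q) \leq \log \left(1 + \frac{|P-Q|^2}{2Q_{\min}} \right)
- \frac{\beta_2 \log e}{2} \, |P-Q|^2.
\end{align}

Their proof, the only earlier one known to us, relates three divergences.
It starts from a refinement of Jensen's inequality due to Dragomir
\cite{Dragomir}, and specializes it to get
\begin{align} \label{eq: three divergences}
D(P\|Q) + \beta_2 \, D(Q\|P) \leq \log \bigl(1 + \chi^2(P\|Q)\bigr).
\end{align}
It then applies \eqref{eq: Pinsker} to $D(Q\|P)$, and derives an upper bound
on the $\chi^2$-divergence.

The proof in this paper works instead with the single sum
\begin{align} \label{eq: K}
K(t) \triangleq \sum_{a \in \set{A}}
\frac{\bigl(P(a)-Q(a)\bigr)^2}{(1-t)Q(a) + tP(a)}, \quad t \in [0,1),
\end{align}
whose integral against the weight $1-t$ is $D(P\|Q)$ in nats. This
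representation is known. Nishiyama and Sason
\cite[Corollary~2 and Proposition~1]{NS} deduce Pinsker's inequality from it,
and Sason \cite{Sason26} uses it to bound the relative entropy by
$\chi^2$-divergences. The closest precedent is the proof by Audenaert and
Eisert \cite[Proposition~1]{AE} of a bound on the quantum relative entropy.
Our upper estimate of $K$ is theirs, with $\beta_2$ taking over the role of
the smallest mass of $P$.

What is added here is the decomposition of the weight as
\begin{align} \label{eq: split}
1-t = (1 - t + \beta_2 t) - \beta_2 t.
\end{align}
The first part cancels a denominator in the upper estimate of $K$, and it
produces the logarithm in \eqref{eq: SV}. The second part produces the
correction term.

Section~\ref{section: proof} proves \eqref{eq: SV} from the definitions, and
Section~\ref{section: consequences} uses the proof to examine the tightness
of this bound.

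\section{A Direct Proof of the Reverse Pinsker Inequality on a Finite Set}
\label{section: proof}
We state \eqref{eq: SV} together with a bound which arises on the way to it.
Remarks on the argument come after the proof.

\subsection{Main Result and Proof}
\begin{theorem} \label{thm: main}
If $P$ and $Q$ are probability measures on a finite set $\set{A}$ with
$Q_{\min}>0$, and $\delta \triangleq \tfrac12 |P-Q|$, then
\begin{align}
D(P\|Q)
&\leq \bigl(\delta + (1-\beta_2) Q_{\min}\bigr)
\log \left(1 + \frac{\delta}{Q_{\min}}\right) \nonumber \\
&\qquad - 2 \beta_2 \delta^2 \log e \label{eq: main1} \\
&\leq \log \left(1 + \frac{2\delta^2}{Q_{\min}}\right)
- 2 \beta_2 \delta^2 \log e. \label{eq: main2}
\end{align}
In particular, \eqref{eq: SV} holds, with or without its last term.
\end{theorem}

\begin{proof}
We use natural logarithms, and assume that $P \neq Q$ since otherwise all
the terms vanish. Put
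\begin{align}
\Delta = P-Q, \qquad u = 1-\beta_2, \qquad v = \frac{\delta}{Q_{\min}}.
\end{align}
The positive and negative parts of $\Delta$ each have total mass $\delta$.
Hence $|\Delta(a)| \leq \delta$, and $x(a) \triangleq \Delta(a)/Q(a)$, whose
minimum is $-u$, satisfies
\begin{align} \label{eq: range}
-v \leq -u \leq x(a) \leq v.
\end{align}
Also $\delta \leq Q(\Delta<0) \leq 1-Q_{\min}$, because $\Delta$ is positive
at some letter. Therefore $c \triangleq \delta(u+v)$ satisfies
\begin{align} \label{eq: c}
c \leq \delta(1+v) = (Q_{\min}+\delta) \, v \leq v.
\end{align}

For $x \geq -1$, the function
$\frac{(1-t)x^2}{1+tx} = \frac{x(1+x)}{1+tx} - x$ has integral
$(1+x)\log(1+x) - x$ over $t \in [0,1)$. Averaging under $Q$, for which
$x(a)$ has mean zero, gives
\begin{align} \label{eq: integral}
D(P\|Q) = \int_0^1 (1-t) \, K(t) \, \mathrm{d}t,
\end{align}
where, as in \eqref{eq: K},
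\begin{align} \label{eq: two forms}
K(t) = \sum_{a} \frac{\Delta(a)^2}{Q(a)+t\Delta(a)}
= \sum_{a} \Delta(a) \, \frac{x(a)}{1+t x(a)}.
\end{align}
For $t \in [0,1)$, we have
\begin{align}
K(t) &\geq 4\delta^2, \label{eq: lower} \\
K(t) &\leq \frac{\delta v}{1+tv} + \frac{\delta u}{1-tu}
= \frac{c}{(1+tv)(1-tu)}. \label{eq: upper}
\end{align}
Here \eqref{eq: lower} is the Cauchy--Schwarz inequality for the first sum in
\eqref{eq: two forms}, whose denominators are positive and add up to~1.
To get \eqref{eq: upper}, replace $x(a)$ in the second sum by $v$ where
$\Delta(a)>0$, and by $-u$ where $\Delta(a)<0$. By \eqref{eq: range}, no term
decreases, since $x/(1+tx)$ is increasing in $x \geq -1$.

Since $1-t = (1-tu) - \beta_2 t$, it follows that
\begin{align}
(1-t) \, K(t)
&\leq \frac{c}{1+tv} - 4\beta_2 \delta^2 t \label{eq: step1} \\
&\leq \frac{c}{1+tc} - 4\beta_2 \delta^2 t, \label{eq: step2}
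\end{align}
where \eqref{eq: step1} uses \eqref{eq: lower} and \eqref{eq: upper}, and
\eqref{eq: step2} uses \eqref{eq: c}. Integration yields
\begin{align}
D(P\|Q) + 2\beta_2\delta^2 \leq \frac{c}{v} \, \log(1+v) \leq \log(1+c).
\end{align}
This proves the theorem, because $c/v = \delta + u Q_{\min}$ and
$c \leq 2\delta v = 2\delta^2/Q_{\min}$.
\end{proof}

\begin{remark}
Equations \eqref{eq: integral} and \eqref{eq: lower} alone amount to a proof
of Pinsker's inequality, which \cite{SV15} takes as given. Beyond them, the
argument needs only \eqref{eq: split}, the termwise estimate
\eqref{eq: upper}, and the elementary bounds \eqref{eq: range} and
\eqref{eq: c}. The estimate \eqref{eq: upper} takes the place of the upper
bound on the $\chi^2$-divergence in \cite{SV15}. The refined Jensen
inequality and its consequence \eqref{eq: three divergences} drop out. As
$D(Q\|P)$ never appears, the case $\beta_2=0$, in which that divergence is
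infinite, needs no separate treatment.
\end{remark}

\begin{remark}
If Pinsker's inequality is granted, the integral can be avoided as well. Keep
the notation of the proof, and let $f(r) = (r-\beta_2)\log r$ for
$r \geq \beta_2$. This function is convex, it is non-positive on
$[\beta_2,1]$, and $f(1)=0$. Thus
$f(1+x) \leq \max\{x,0\} \, f(1+v)/v$ for $x \in [-u,v]$, and averaging under
$Q$ gives
\begin{align} \label{eq: chord}
D(P\|Q) + \beta_2 \, D(Q\|P) \leq \frac{c}{v} \, \log(1+v),
\end{align}
where the second term is read as zero if $\beta_2=0$. Now \eqref{eq: main1}
follows from \eqref{eq: Pinsker}. Then \eqref{eq: main2} follows from
$c \leq 2\delta v$ and Bernoulli's inequality $(1+v)^{c/v} \leq 1+c$, which
applies by \eqref{eq: c}. Bounding an $f$-divergence by the chords of $f$ is
the method used by Binette \cite{Binette}.
\end{remark}

\section{Consequences of the Proof of Theorem~\ref{thm: main}}
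\label{section: consequences}

\subsection{Conditions for Equality}
\begin{corollary}
Under the assumptions of Theorem~\ref{thm: main}, equality holds in
\eqref{eq: SV} if and only if either $P=Q$, or $Q$ is equiprobable on two
letters and $P$ is a point mass.
\end{corollary}

\begin{proof}
Let $P \neq Q$, so that $c>0$. Equality in \eqref{eq: SV} forces $c=v$ in
\eqref{eq: step2}, and $u=v$ in the bound $c \leq 2\delta v$. By
\eqref{eq: c}, the first condition means that $u=1$ and
$Q_{\min}+\delta=1$. The second then gives $\delta = Q_{\min} = \tfrac12$.
Hence $Q$ is equiprobable on two letters, and $P$ vanishes on one of them
since $\beta_2=0$. Conversely, for such a pair both sides of \eqref{eq: SV}
equal $\log 2$.
\end{proof}

\subsection{Small Minimal Mass}
Consider a sequence of pairs $(P,Q)$ with a fixed $\delta \in (0,1)$ and with
$Q_{\min} \to 0$. The bound in \eqref{eq: main1} is asymptotic to
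$\delta \log (1/Q_{\min})$, and the one in \eqref{eq: main2} is asymptotic to
$\log (1/Q_{\min})$. Stopping the proof at \eqref{eq: main1} therefore gains
a factor of $\delta$ in this regime. Moreover, if $|\set{A}| \geq 2$ and $P$
is a point mass at a least likely letter of $Q$, then both sides of
\eqref{eq: main1} equal $\log(1/Q_{\min})$.

\begin{remark}
The bound \eqref{eq: main1} is a by-product, and it is not claimed to be
optimal. For $\beta_2=0$ it is the classical case of \cite[(18)]{AE}. The
best bound for a given total variation distance and given extreme values of
$P/Q$ is \cite[Theorem~23]{SV16}, as shown in \cite{Binette}.
\end{remark}

\section{Summary}
For a strictly positive $Q$ on a finite alphabet, both terms of the
Sason--Verd\'{u} bound \eqref{eq: SV} come from the sum $K(t)$ in
\eqref{eq: K}. Once the weight $1-t$ is decomposed as in \eqref{eq: split},
a termwise upper estimate of $K$ gives the logarithm, and the
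Cauchy--Schwarz lower estimate gives the correction. The same computation
yields the tighter bound \eqref{eq: main1} and all the cases of equality in
\eqref{eq: SV}.

\end{document}
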